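# Necessary and Sufficient Width for Uniform Approximation with Random Shallow ReLU Networks in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive controllers that use a random hidden layer need the network to approximate an unknown function uniformly on a ball. A standard way to guarantee this is to assume an integral representation of the function and apply importance sampling. We prove that in high dimensions this assumption is necessary and this method is optimal, for every target. For any continuous function on the unit ball of $\mathbb R^n$ and any width $n\le m\le e^n$, the best uniform error of $m$ random ReLU neurons with unrestricted output weights equals an explicit $K$-functional, up to powers of $\log m$. No constant depends on the dimension. The characterization extends to networks whose biases are trained and whose directions are selected from a random pool. It shows that uniform sampling needs about $n^{3/2}$ neurons to approximate anything nonlinear, that rescaling the biases lowers this to $n$, and that Barron smoothness $s$ gives the exact rate $(\log m)^{-s}$. We obtain necessary and sufficient network sizes for the approximation hypothesis of a model reference adaptive controller.

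## I. Introduction

Many adaptive controllers model an unknown nonlinearity by a shallow network in which only the output layer adapts. Their analysis requires that some choice of output weights be accurate at every point of a ball in the state space [2]. Lamperski and Lekang [1] proved that a random ReLU layer meets this requirement for targets with rapidly decaying Fourier transform. They write the target as an integral of neurons with a bounded integrand and apply importance sampling. On the unit ball, their error bound has order $\rho A_{n-1}\sqrt{n/m}$, where $\rho$ measures smoothness and $A_{n-1}$ is the area of the sphere.

They leave three issues open: how far the smoothness assumption can be relaxed, how smoothness interacts with dimension, and how much is gained by optimizing the output weights. All three are parts of one question. *Given a function, how many random neurons are needed to approximate it uniformly?*

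Our main result answers this question up to logarithmic factors whenever the width is at most exponential in the dimension. If the hidden parameters $(\alpha,t)$ have law $P$, then the best error with $m$ neurons is comparable to
$$
\inf_{g,\ \ell\text{ affine}}\Big\{\sup_{\|x\|\le1}\big|f(x)-\ell(x)-\mathbb E_P[g\,\sigma(\alpha^\top x-t)]\big|+\frac1{\sqrt m}\sup_{\|x\|\le1}\mathbb E_P\big[g^2\,1\{\alpha^\top x>t\}\big]^{1/2}\Big\}.
$$
The target is only assumed continuous, and the output weights are unrestricted. So a function is approximable exactly when it is close to an integral of neurons with a controlled integrand, and importance sampling from the best integrand is nearly optimal. We also show that training the biases and selecting directions from a random pool is equivalent to choosing the best law $P$ from an explicit class.

The main tool is a deterministic inequality. If the directions of a ReLU network are nearly orthogonal, its sup norm controls the Euclidean norm of the output weights of all neurons passing near the origin, with only a logarithmic loss. This holds even with far more neurons than dimensions. As an application, we determine when the approximation hypothesis of the controller in [2] can be met.

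Upper bounds from integral representations go back at least to [3]; see also [4], [5]. In fixed dimension, faster rates are known in $L_p$ norms [6], [7] and, by stratification, in the uniform norm [8], [9]. High-dimensional lower bounds for hard targets or function classes are proved in $L_2$ in [10], [11]. For individual targets, the $L_2$ error on a high-dimensional sphere is determined in [12] up to an additive term that is small relative to the norm of the target. Ridge regression with random features is described in [13]. These $L_2$ results do not determine the uniform error. For example, $\sigma(x_1)$ is within $n^{-1/2}$ of zero in mean square, while its uniform error turns out to have order $1/\log m$.

The closest work is that of Liu, Mao, Siegel and Xu [14], which builds on [15]. They prove an inverse theorem in $L_2$, in fixed dimension, for quasi-uniform parameters. They bound the output weights by subtracting two approximants with separated hidden layers, and we use the same device. The difference lies in the coefficient inequality. A neuron has root mean square at most $n^{-1/2}$ on the ball, so passing through $L_2$ loses a factor $n$ in the width. Our inequality avoids this loss, and we apply it to each target rather than to a smoothness class.

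Several other ideas have earlier sources. Our test measure is a Riesz product [19]. It acts like one gradient step, as in the study of networks with random output weights in [18], but it must work for all output weights. An equivalence between neuron pruning and random features, up to polynomial factors, appears in [16]. Kernel bounds of size $e^{O(1/\epsilon)}$ for a single neuron are obtained by polynomial approximation in [17].

Section II fixes notation. Section III states and proves the approximation results. Section IV treats adaptive control, and Section V concludes.

## II. Notation

Throughout, $n\ge2$. The closed unit ball and the unit sphere of $\mathbb R^n$ are $\mathbb B$ and $\mathbb S^{n-1}$. Other radii follow by scaling. The Euclidean norm is $\|x\|$, and $\|f\|_\infty=\sup_{\mathbb B}|f|$. The ReLU is $\sigma(s)=\max\{0,s\}$. The letter $\ell$ always denotes an affine function. The letters $C,c$ denote positive absolute constants that may change between occurrences. Any dependence on parameters is shown by subscripts.

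## III. Approximation by Randomized ReLUs

### A. Background

For $\theta=(\alpha,t)\in\mathbb S^{n-1}\times\mathbb R$, let $\phi_\theta(x)=\sigma(\alpha^\top x-t)$. A *network* is a function
$$
F=\ell+\sum_jc_j\phi_j,\qquad \phi_j=\phi_{\theta_j},\quad\theta_j=(\alpha_j,t_j).
$$
The difference $\phi_\theta-\phi_{-\theta}$ is affine, and $\phi_\theta$ is affine on $\mathbb B$ when $|t|\ge1$. So it suffices to consider sampling laws on $\Omega=\mathbb S^{n-1}\times[0,1]$.

For $\kappa\ge1$, let $\mathcal P_\kappa$ be the set of laws on $\Omega$ under which $\alpha$ has density at most $\kappa$ relative to the uniform probability measure. The conditional law of $t$ given $\alpha$ is arbitrary. The uniform law on $\mathbb S^{n-1}\times[0,a]$ is denoted by $U_a$. It lies in $\mathcal P_1$, and $U_1$ is the uniform scheme of [1].

Given a real number $M\ge\max\{n,4\}$, put
$$
L=\log M,\qquad \Lambda=M^{1/n}\log M,\qquad \tau_q=\sqrt{1-M^{-q/n}}\quad(q\ge1).
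$$
Since $\Lambda\ge\log4>1$, constants can be absorbed into powers of $\Lambda$.

We use three standard facts. First, if $u$ is uniform on $\mathbb S^{n-1}$ and $0\le s\le 1$, then
$$
\mathbb P(u_1>s)\le e^{-ns^2/2},\qquad \mathbb P(|u_1|>s)\le(1-s^2)^{(n-1)/2}. \tag{1}
$$
In particular,
$$
\mathbb P(|u_1|>\tau_q)\le M^{-q/4},\qquad\tau_q\le\sqrt{qL/n},\qquad1-\tau_q\ge\tfrac12M^{-q/n}. \tag{2}
$$

Second, a coordinate of a uniform point of $r\mathbb B$ has variance at most $r^2/n$ and density
$$
\frac{\gamma_n}r\Big(1-\frac{s^2}{r^2}\Big)^{(n-1)/2}\quad(|s|<r),\qquad\text{where }\sqrt{\frac n{2\pi}}\le\gamma_n\le\frac{\sqrt n}2. \tag{3}
$$
This also holds in dimension one. The derivative of the uniform density on $r\mathbb B$ in a unit direction is a measure of total variation $2\gamma_n/r\le\sqrt n/r$.

Third, for independent uniform signs $\xi_i$, vectors $v_i$ and even $J$, Khintchine's inequality gives
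$$
\mathbb E\Big\|\sum_i\xi_iv_i\Big\|^J\le\Big(J\sum_i\|v_i\|^2\Big)^{J/2}. \tag{4}
$$

### B. The Best Error of a Random ReLU Network

Let $\theta_1,\dots,\theta_m$ be independent with law $P$. The best error is the random variable
$$
e_m(f)=\min_{\ell,\ c\in\mathbb R^m}\Big\|f-\ell-\sum_{j=1}^mc_j\phi_j\Big\|_\infty .
$$
In particular, $e_0(f)$ is the distance from $f$ to the affine functions. For measurable $g:\Omega\to\mathbb R$, define
$$
\|g\|_P^2=\sup_{x\in\mathbb B}\int g(\alpha,t)^2\,1\{\alpha^\top x>t\}\,dP,\qquad T_Pg(x)=\int g(\theta)\phi_\theta(x)\,dP .
$$
The first quantity counts only the neurons that are switched on at a common point. Since $t\ge0$, its supremum may be restricted to unit vectors. The associated $K$-functional is
$$
\mathcal K_P(f,\lambda)=\inf_{\ell,\ \|g\|_P<\infty}\big\{\|f-\ell-T_Pg\|_\infty+\lambda\|g\|_P\big\}.
$$

**Theorem 1.** *Let $m\ge n$, $P\in\mathcal P_\kappa$ and $M=2\kappa m$. Let $f:\mathbb B\to\mathbb R$ be continuous.*

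*(a) With probability at least $1-m^{-n}$,*
$$e_m(f)\le\mathcal K_P\big(f,\,CL^{3/2}m^{-1/2}\big).$$

*(b) For each $\nu\in[1/m,1]$, with probability at least $1-\nu$,*
$$e_m(f)\ge\tfrac14\,\mathcal K_P\big(f,\,\nu\Lambda^{-C}m^{-1/2}\big).$$

*Moreover,*
$$
\Lambda^{-C}\,\mathcal K_P(f,m^{-1/2})\ \le\ \mathbb E\,e_m(f)\ \le\ CL^{3/2}\,\mathcal K_P(f,m^{-1/2}). \tag{5}
$$

When $\kappa m\le e^n$ we have $\Lambda\le CL$, so the two sides of (5) differ by a power of $\log M$.

Now allow part of the hidden layer to be trained. Draw a pool of $N\ge m$ independent uniform directions. Let $e_{m,N}(f)$ be the infimum of $\|f-F\|_\infty$ over networks with $m$ neurons whose directions are distinct members of the pool. The selection, the biases and the output weights may all depend on $f$.

**Theorem 2.** *Let $N\ge m\ge n$, $\kappa=2N/m$ and $M=2\kappa m$. Then parts (a) and (b) of Theorem 1 hold for $e_{m,N}(f)$, with $\mathcal K_P$ replaced by $\inf_{P\in\mathcal P_\kappa}\mathcal K_P$, and with probability at least $1-C/m$ in (a).*

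The next two corollaries give the effects of dimension and of smoothness. They use the settings of these theorems, with $\kappa=1$ for the laws $U_a$.

**Corollary 1.** *Let $P=U_a$ with $0<a\le1$.*

*(a) For every continuous $f$, with probability at least $1-\nu$,*
$$
e_m(f)\ge\tfrac14\min\Big\{1,\ \nu\Lambda^{-C}\sqrt{an^{3/2}/m}\Big\}\,e_0(f).
$$
*With $n$ in place of $an^{3/2}$, this holds for every $P\in\mathcal P_\kappa$ and also for $e_{m,N}$.*

*(b) Suppose $a\ge\min\{1,\sqrt{8L/n}\}$. If $f$ is a polynomial of degree $k\le n$ in $d$ linear forms, then*
$$
\mathbb E\,e_m(f)\le C_{k,d}\,L^{k+1}\sqrt{an^{3/2}/m}\;e_0(f).
$$

For such polynomials and $m\le e^n$, a small relative error $\epsilon$ therefore costs $n^{3/2}/\epsilon^2$ neurons under the uniform scheme, up to logarithms. No non-affine function costs less. Shrinking the bias interval to length $\sqrt{8L/n}$ lowers the cost to $n/\epsilon^2$. Training the biases, or selecting from a pool of polynomial size, lowers it no further.

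Let $D_k(\varphi;r)$ be the uniform distance on $[-r,r]$ from $\varphi$ to the polynomials of degree at most $k$.

**Corollary 2.** *Suppose $L\le cn$. Let $f(x)=\varphi(u^\top x)$, where $\|u\|=1$ and $\varphi:[-1,1]\to[-1,1]$ is continuous.*

*(a) For every $P\in\mathcal P_\kappa$, with probability at least $1-1/m$,*
$$e_m(f)\ge\tfrac14D_{\lceil CL\rceil}(\varphi;\tfrac12).$$
*The same holds for $e_{m,N}(f)$.*

*(b) If $P=U_1$ and $m\ge n^2$, then $\mathbb E\,e_m(f)\le D_{\lfloor cL\rfloor}(\varphi;1)+Cm^{-1/10}$.*

*(c) For $s>0$, let $\mathcal B^s$ be the Barron class of functions $\int\cos(\omega^\top x+b(\omega))\,\mu(d\omega)$, where $\mu\ge0$ and $\int(1+\|\omega\|)^s\mu(d\omega)\le1$. If $P=U_1$ and $m\ge n^2$, then*
$$
c_s(\log m)^{-s}\le\sup_{f\in\mathcal B^s}\mathbb E\,e_m(f)\le C_s(\log m)^{-s}.
$$

So on ridge functions, in the uniform norm, $m$ random neurons behave like polynomials of degree $\log m$. The corresponding degree in the $L_2$ theory of [12] is $\log m/\log n$.

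**Remark 1.** We always have $\|g\|_P\le\|g\|_{L_2(P)}$. If $t\le1/(2\sqrt n)$ almost surely, averaging over $x\in\mathbb S^{n-1}$ shows that the two norms are equivalent. In that case $\mathcal K_P$ is equivalent to the $K$-functional of the usual reproducing kernel Hilbert space, modulo affine functions.

**Remark 2.** Under the assumptions of [1], $f=\ell+T_{U_1}g$ with $\sup|g|\le C\rho A_{n-1}$. Hence $\|g\|_{U_1}\le Cn^{-1/4}\rho A_{n-1}$, and Theorem 1 replaces the factor $n^{1/2}$ of [1] by $n^{-1/4}L^{3/2}$. Also $\rho A_{n-1}\ge cn\,e_0(f)$, because $T_{U_1}1=\|x\|^2/(4n)$. So the decay of $A_{n-1}$ is always offset by growth of $\rho$.

**Remark 3.** A power of $M^{1/n}$ is needed in (5). For fixed $n$ and $P=U_1$, stratifying the sample as in [9] approximates $\|x\|^2$ at the rate $m^{-1/2-1/n}$, up to logarithms, while its $K$-functional has order $m^{-1/2}$. This is consistent with the large gain from optimized weights in the scalar example of [1]. Theorem 1 shows that the gain over the best importance sampling scheme is at most polylogarithmic until the width is exponential in $n$.

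The lower bounds rest on the following inequality. Call a network *separated* if it has at most $M$ neurons and $|\alpha_i^\top\alpha_j|\le\tau_{24}$ for all $i\ne j$. Its biases may be any real numbers.

**Theorem 3.** *Every separated network satisfies*
$$
\sum_{j:\ |t_j|\le1/(16\sqrt n)}c_j^2\ \le\ \Lambda^C\,\|F\|_\infty^2 .
$$

Subsection III-C proves Theorem 3. Subsection III-D applies it to the difference of two independent approximants, and then averages the output weights to construct an integrand $g$. Subsection III-E proves the matching upper bound. Subsection III-F completes the proofs.

### C. Coefficient Bounds

In this subsection $F$ is separated, $\|F\|_\infty\le1$, and $I=\{j:|t_j|\le1/(16\sqrt n)\}$. Let $C_0$ be a large absolute constant and let $J$ be the least even integer with $J\ge C_0L$. Put
$$
K=J^2,\qquad\delta=\tfrac12M^{-12/n},\qquad h=\frac{\delta}{K^6\sqrt n}.
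$$
Call a quantity *moderate* if its absolute value is at most $(MK)^C$, and *negligible* if it is at most $(MK)^Ce^{-J}$. Here $C$ must not depend on $C_0$. For example, $n$ and $1/h$ are moderate. Only finitely many such exponents occur below. We can therefore fix $C_0$ so that $J$ is as large as needed, and each negligible term is smaller than the reciprocal of any moderate quantity with which it is compared.

We test $F$ at the random point
$$X=X_0+X_1+\dots+X_K\in\tfrac12\mathbb B,$$
where the summands are independent, $X_0$ is uniform on $\frac14\mathbb B$, and the others are uniform on $\frac1{4K}\mathbb B$. Placing one derivative on each small summand shows that the density $\chi$ of $X$ satisfies
$$
\|\partial_v^K\chi\|_{L_1}\le(4K\sqrt n\,\|v\|)^K. \tag{6}
$$

Let $Q_k$ be the Legendre polynomials. Set $\eta=\frac12(Q_{K+1}-Q_K)$ on $[-1,1]$ and $\eta=0$ elsewhere. Then $|\eta|\le1$, and $\eta$ is orthogonal to all polynomials of degree less than $K$. Since $4$ divides $K$, we have $Q_K(0)=2^{-K}\binom K{K/2}\ge(2K)^{-1/2}$. The Legendre recurrences give
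$$
\int_0^1\eta(s)\,ds=\frac{Q_K(0)}{2(K+2)}\ge K^{-3},\qquad\int_0^1s\,\eta(s)\,ds=\frac{Q_K(0)}{2(K-1)(K+2)}\ge K^{-3}. \tag{7}
$$
For $\theta=(\alpha,t)$, define the random variable $\eta_\theta=\eta((\alpha^\top X-t)/h)$, and write $\eta_j=\eta_{\theta_j}$.

**Lemma 1.** *Let $|t|\le1/(16\sqrt n)$.*

*(a) Let $H$ be a locally bounded Borel function that is constant along a direction $v$, where $\alpha^\top v=1$ and $\|v\|\le1/\delta$. Then $|\mathbb E[\eta_\theta H(X)]|\le e^{-K}\|H\|_\infty$. Also $|\mathbb E[\eta_\theta\ell(X)]|\le2e^{-K}\|\ell\|_\infty$ for every affine $\ell$.*

*(b) The density of $\alpha^\top X$ is at most $2\sqrt n$, and*
$$
\mathbb E[\eta_\theta1\{\alpha^\top X>t\}]\ge h\sqrt n\,K^{-4},\qquad\mathbb E[\eta_\theta\phi_\theta(X)]\ge h^2\sqrt n\,K^{-4}.
$$

*Proof.* (a) Because of its vanishing moments, $\eta$ has a $K$-fold antiderivative supported in $[-1,1]$ and bounded by $2^K/K!\le2$. Integrate by parts $K$ times along $v$. By (6), the expectation is at most $2(4K^{-5})^K\|H\|_\infty\le e^{-K}\|H\|_\infty$ in absolute value.

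For $\ell$, choose a unit vector $\alpha'\perp\alpha$ with $\nabla\ell\in\operatorname{span}\{\alpha,\alpha'\}$. Then $\ell$ is a sum of two affine functions of norm at most $\|\ell\|_\infty$, constant along $\alpha+\alpha'$ and $\alpha-\alpha'$ respectively. Apply the first bound to each.

(b) Let $p$ and $p_0$ be the densities of $\alpha^\top X$ and $\alpha^\top X_0$. By (3), $\sup p\le\sup p_0\le2\sqrt n$. Differentiating one small summand gives $|p'|\le8Kn$.

By Chebyshev's inequality, $|\alpha^\top(X-X_0)|\le1/(16\sqrt n)$ with probability at least $1/2$. Hence $p(t)\ge\frac12p_0(1/(8\sqrt n))\ge\sqrt n/2$. Also $|p(t+hs)-p(t)|\le4K^{-5}\sqrt n$ for $|s|\le1$.

The two expectations equal $h\int_0^1\eta(s)p(t+hs)\,ds$ and $h^2\int_0^1s\eta(s)p(t+hs)\,ds$. The bounds now follow from (7). ∎

For $i\ne j$, part (a) applies with $\alpha=\alpha_j$ to any function of $\alpha_i^\top x$. Indeed, with $\rho_{ij}=\alpha_i^\top\alpha_j$, we can take $v=(\alpha_j-\rho_{ij}\alpha_i)/(1-\rho_{ij}^2)$, which has norm at most $M^{12/n}$.

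**Lemma 2.** *The number $\Gamma=\max_j(1-|t_j|)_+|c_j|$ is moderate.*

*Proof.* Assume $\Gamma>0$, let $j$ attain the maximum, and put $r=(1-|t_j|)/2$. The ball $t_j\alpha_j+r\mathbb B$ lies in $(1-r)\mathbb B$. If the hyperplane of neuron $i$ meets this ball, then $|t_i|\le1-r$, so $r|c_i|\le\Gamma$. All other neurons are affine on the ball.

So $x\mapsto F(t_j\alpha_j+rx)$ agrees on $\mathbb B$ with a separated network whose biases lie in $[-1,1]$ and whose coefficients have size at most $\Gamma$. Its affine part has norm at most $1+2M\Gamma$. Neuron $j$ now has bias $0$ and a coefficient of size $\Gamma/2$. Testing against $\eta_{(\alpha_j,0)}$ gives
$$
1\ge\tfrac12\Gamma h^2K^{-4}-e^{-K}(2+6M\Gamma).
$$
Hence $\Gamma\le8K^4h^{-2}$. ∎

Neurons with $|t_j|\ge3/4$ are affine on $\frac34\mathbb B$. Absorb them into the affine part there, and call the resulting network $G$. Then $G=F$ on $\frac34\mathbb B$. By Lemma 2, the coefficients of $G$ are moderate, and hence so is its affine part. It follows that for any random vector $V$, possibly dependent on $X$,
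$$
\|V\|\le2M\ \text{ and }\ \mathbb P(\|V\|>\tfrac14)\text{ negligible}\quad\Longrightarrow\quad\mathbb E|G(X+V)|\le2. \tag{8}
$$

**Lemma 3.** *We have $\sum_{j\in I}c_j^2\le4nK^{32}\delta^{-4}$.*

*Proof.* Let $\Sigma=\sum_Ic_j^2$ and $W=\sum_Ic_j\eta_j$. Lemma 1(a) gives $\mathbb EW^2\le(1+Me^{-K})\Sigma\le2\Sigma$, so $\mathbb E[WG(X)]\le\sqrt{2\Sigma}$. By Lemma 1, the same expectation is at least $h^2\sqrt nK^{-4}\Sigma$ minus a negligible multiple of $\sqrt\Sigma$. Thus $h^2\sqrt nK^{-4}\Sigma\le2\sqrt\Sigma$. ∎

It remains to remove the factor $n$. In the next two lemmas we assume $n>K^{30}$. Then
$$
K^{-7}\le h\sqrt n\le K^{-6},\qquad|\rho_{ij}|\le\sqrt{J/n}\quad(i\ne j). \tag{9}
$$
We treat large and small coefficients separately.

**Lemma 4.** *For $k\le\min\{|I|,\,n/K^{24}\}$, the $k$th largest of the numbers $|c_j|$, $j\in I$, is at most $K^{12}/\sqrt k$.*

*Proof.* Let $S\subset I$ be a set of $k\le n/K^{24}$ indices whose coefficients have the same sign. With uniform signs $\xi_i$ independent of each other and of $X$, put
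$$
V=\frac{K^{-8}}{\sqrt k}\sum_{i\in S}\xi_i\alpha_i,\qquad\mathcal L(H)=\int_{-1}^1\eta(s)\,\mathbb EH(X+sV)\,ds.
$$
By (4), $\mathbb P(\|V\|>1/4)\le e^{-J}$. So (8) gives $|\mathcal L(G)|\le4$. The functional $\mathcal L$ vanishes on affine functions.

Consider a neuron $j\notin S$ of $G$. By (4) and (9),
$$\mathbb P(|\alpha_j^\top V|>h)\le(J/K)^J\le e^{-J}.$$
By (6), the function $y\mapsto\mathbb E\phi_j(X+y\alpha_j)$ has $K$th derivative at most $2(4K\sqrt n)^K$ in size for $|y|\le h$. On that interval it is therefore within $e^{-K}$ of its Taylor polynomial of degree $K-1$. Since $\eta$ annihilates this polynomial, $\mathcal L(\phi_j)$ is negligible.

Now let $j\in S$. Replacing $\phi_j(X+sV)$ by $\sigma(s\xi_jK^{-8}/\sqrt k)$ changes its expectation by at most
$$\mathbb E|\alpha_j^\top X|+|t_j|+K^{-8}\sqrt{J/n}\le n^{-1/2}.$$
Since $\int_{-1}^1\eta(s)\sigma(\pm s)\,ds=\int_0^1s\eta(s)\,ds$, (7) yields
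$$
\mathcal L(\phi_j)\ge\frac{K^{-11}}{\sqrt k}-\frac2{\sqrt n}\ge\frac{K^{-11}}{2\sqrt k}.
$$
Hence $\sum_S|c_j|\le10K^{11}\sqrt k$. Splitting the $k$ largest coefficients by sign shows that their absolute values sum to at most $20K^{11}\sqrt k$. ∎

**Lemma 5.** *Let $I'\subset I$ satisfy $|c_j|\le K^{25}/\sqrt n$ for all $j\in I'$. Then $\sum_{I'}c_j^2<K^{50}$.*

*Proof.* Suppose that $\Sigma=\sum_{I'}c_j^2\ge K^{50}$. We construct a small perturbation of $X$ that raises the mean of every term $c_j\phi_j$, $j\in I'$, at once.

Put $r=K^{-12}$ and $\lambda=K^{-13}$. For $i\in I'$, let $b_i=\lambda c_i/\sqrt\Sigma$, so that $\sum b_i^2=\lambda^2$ and $|b_i|\le\lambda/\sqrt n$. For signs $\xi_i$ and each neuron $j$ of $G$, define
$$
V=\sum_{i\in I'}b_i\xi_i\alpha_i,\qquad Z_j=\alpha_j^\top V.
$$
By (9),
$$
\sum_{i\in I'}b_i^2\rho_{ij}^2\le2J\lambda^2/n. \tag{10}
$$
Let $Y$ be a sum of $J$ independent uniform points of $r\mathbb B$, independent of $X$ and the signs. Then $\|Y\|\le1/8$.

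We use three laws for the signs. Under each, the signs are conditionally independent given $X$.

- Under $\mathbb P_0$, every $\xi_i$ has conditional mean $0$.
- Under $\mathbb P_1$, every $\xi_i$ has conditional mean $\eta_i$.
- Under $\mathbb P^{j}$, the sign $\xi_j$ has conditional mean $\eta_j$ and the others have conditional mean $0$. If $j\notin I'$, set $\mathbb P^j=\mathbb P_0$.

The density of $\mathbb P_1$ relative to $\mathbb P_0$ is the Riesz product $\prod_i(1+\xi_i\eta_i)$. For $j\in I'$, the density of $\mathbb P^j$ is $1+\xi_j\eta_j\le2$.

*Step 1: moments.* Let $S\subset I'$ with $|S|\le J$, and write $\xi_S=\prod_{i\in S}\xi_i$. By (9), the Gram matrix of the directions indexed by $S\cup\{j\}$ has all eigenvalues at least $1/2$. So if $i\in S\setminus\{j\}$, there is a vector $v$ with $\|v\|\le\sqrt2$ and $\alpha_i^\top v=1$ that is orthogonal to the other directions in this set. For any function $H$ depending only on $\alpha_j^\top x$, Lemma 1(a) then gives
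$$
|\mathbb E_1[\xi_SH(X)]|=\Big|\mathbb E\Big[H(X)\prod_{i\in S}\eta_i\Big]\Big|\le e^{-K}\|H\|_\infty\qquad(S\not\subset\{j\}). \tag{11}
$$
In the same way, $|\mathbb E_1\xi_S|\le e^{-K}$ whenever $1\le|S|\le J$.

Each of $Z_j^J$ and $\|V\|^J$ expands into at most $M^J$ terms $\xi_S$, with coefficients of size at most one. So their means under $\mathbb P_1$ and $\mathbb P_0$ differ by at most $M^Je^{-K}$. Note that $\sqrt n/r\le M$ and $e^{-K}\le M^{-3J}e^{-J}$. Together with (4) and (10), this shows that under all three laws
$$
(\sqrt n/r)^J\,\mathbb EZ_j^J\le2e^{-J},\qquad\mathbb P(\|V\|>1/8)\le2e^{-J}. \tag{12}
$$
Write $X'=X+Y+V$. By (8),
$$
\mathbb E_1G(X')-\mathbb E_0G(X')\le4. \tag{13}
$$

*Step 2: each neuron is affected only by the mean of its own sign.* Let $\psi(y)=\mathbb E\sigma(y+\alpha_j^\top Y)$. Placing one derivative on $\sigma$ and the others on distinct summands of $Y$ gives $|\psi^{(k)}|\le(\sqrt n/r)^{k-1}$ for $1\le k\le J$. By Taylor's formula and (12), under each law,
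$$
\Big|\mathbb E\phi_j(X')-\sum_{k<J}\frac1{k!}\mathbb E\big[\psi^{(k)}(\alpha_j^\top X-t_j)\,Z_j^k\big]\Big|\le2e^{-J}.
$$
Expand the powers $Z_j^k$ into terms $\xi_S$. There are at most $JM^J$ terms in total.

Terms with $S\subset\{j\}$ have the same mean under $\mathbb P_1$ and $\mathbb P^j$. Every other term has mean zero under $\mathbb P^j$. By (11), its mean under $\mathbb P_1$ has size at most $M^Je^{-K}$. Hence $\mathbb E_1\phi_j(X')-\mathbb E^j\phi_j(X')$ is negligible.

*Step 3: the effect of that sign.* Let $j\in I'$. If $U$ is uniform on $[-1,1]$, then $\frac12(\sigma(y+b)-\sigma(y-b))=b\,\mathbb P(y+bU>0)$. Therefore
$$
\mathbb E^j\phi_j(X')-\mathbb E_0\phi_j(X')=\mathbb E_0[\xi_j\eta_j\phi_j(X')]=b_j\,\mathbb E_0\big[\eta_j1\{\alpha_j^\top X+Z>t_j\}\big].
$$
Here $Z=\alpha_j^\top Y+(Z_j-b_j\xi_j)+b_jU$, with $U$ independent of everything else. Under $\mathbb P_0$, $Z$ is independent of $X$, and $\mathbb E_0Z^2\le2Jr^2/n$. By Lemma 1(b) and (9), the last expectation is at least
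$$
h\sqrt nK^{-4}-2\sqrt n\,\mathbb E_0|Z|\ \ge\ K^{-11}-2\sqrt{2J}\,K^{-12}\ \ge\ \tfrac12K^{-11}.
$$

*Step 4: summation.* The affine part of $G$ makes a negligible contribution to (13), since $|\mathbb E_1\xi_i|\le e^{-K}$. The coefficients of $G$ are moderate, and $b_jc_j\ge0$. So Steps 2 and 3 give
$$
4\ \ge\ \tfrac12K^{-11}\sum_{j\in I'}b_jc_j-1\ =\ \tfrac12K^{-24}\sqrt\Sigma-1\ \ge\ \tfrac K2-1,
$$
which is a contradiction. ∎

*Proof of Theorem 3.* By homogeneity it suffices to treat $\|F\|_\infty\le1$. Both $K$ and $1/\delta$ are at most $\Lambda^C$. If $n\le K^{30}$, apply Lemma 3.

Otherwise, put $k_0=\lfloor n/K^{24}\rfloor$. By Lemma 4, the squares of the $k_0$ largest coefficients in $I$ sum to at most $K^{24}(1+\log n)$. Any remaining coefficients have size at most $K^{25}/\sqrt n$, so Lemma 5 applies to them. ∎

With $C_0$ now fixed, Lemma 2 gives an absolute constant $C_1$ such that every separated network satisfies
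$$
(1-|t_j|)_+|c_j|\le M^{C_1}\|F\|_\infty. \tag{14}
$$

### D. Integral Representation

We first extend Theorem 3 to the neurons that are switched on at a given point.

**Lemma 6.** *Let $F$ be separated, let $\|x\|=1$, and let $q\ge1$. Then*
$$
\sum_{j:\ 0\le t_j<\alpha_j^\top x\le\tau_q}c_j^2\le\Lambda^{C_q}\|F\|_\infty^2,
$$
*where $C_q$ depends only on $q$.*

*Proof.* Put $\beta=(1-\tau_q^2)/(64qL)$. Let $z=sx+\sqrt\beta\,y$, where $s$ is uniform on $[0,1-2\beta]$ and $y$ is independent and uniform on the unit ball of $x^\perp$. Then $\|z\|\le1-\beta$. Applying Theorem 3 to $F(z+\beta\,\cdot)$ gives
$$
\beta^2\sum_jc_j^2\,1\Big\{|\alpha_j^\top z-t_j|\le\frac\beta{16\sqrt n}\Big\}\le\Lambda^C\|F\|_\infty^2. \tag{15}
$$

Fix an index $j$ in the sum of the lemma. With probability at least $\beta$, the number $s$ is within $3\beta$ of $t_j/\alpha_j^\top x$. In that case $|s\alpha_j^\top x-t_j|\le3\beta\sqrt{qL/n}$.

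The projection of $\alpha_j$ onto $x^\perp$ has length at least $\sqrt{1-\tau_q^2}$. By (3) in dimension $n-1$, the density of $\sqrt\beta\,\alpha_j^\top y$ is at least $c\sqrt n$ on the centered interval of radius
$$\frac{\sqrt{\beta(1-\tau_q^2)}}{2\sqrt n}=4\beta\sqrt{qL/n}.$$
So the $j$th indicator in (15) has mean at least $c\beta^2$. Take expectations in (15), and note that $1/\beta$ is at most a power of $\Lambda$ depending only on $q$. ∎

**Lemma 7.** *Let $e$ denote $e_m(f)$ in the setting of Theorem 1, or $e_{m,N}(f)$ in the setting of Theorem 2. Suppose $\mathbb P(e<\epsilon)\ge\nu\ge1/m$. Then there are $P'\in\mathcal P_\kappa$, $\ell$ and $g$ such that*
$$
\|f-\ell-T_{P'}g\|_\infty\le2\epsilon,\qquad\|g\|_{P'}\le\Lambda^C\sqrt m\,\epsilon/\nu,\qquad\sup|g|\le M^C\epsilon .
$$
*In the setting of Theorem 1, $P'=P$.*

*Proof.* On $\{e<\epsilon\}$, choose an admissible network $F$ with $\|f-F\|_\infty<\epsilon$. The choice can be made measurable by taking the first success in a countable list of selections and rational trainable parameters. Off this event, use the first $m$ directions with all trainable parameters equal to zero. As in Subsection III-A, arrange that all $t_j\in[0,1]$.

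Let $\mathbf j$ be an independent uniform index in $\{1,\dots,m\}$, and let $P'$ be the law of $\theta_{\mathbf j}$. In the first setting, $P'=P$. In the second, the number of chosen directions in a set $D$ is at most the number of pool directions in $D\cup(-D)$. So $P'\in\mathcal P_\kappa$ in both settings. By (2), for every $x\in\mathbb B$,
$$
\sum_j\mathbb P(\alpha_j^\top x>\tau_q)\le M^{1-q/4}. \tag{16}
$$

Take an independent copy of the sample or pool. By (2) and a union bound, the probability that some two directions in the combined collection have inner product larger than $\tau_{24}$ in size is at most $M^{-4}$. Let $\mathcal E$ be the event that $e<\epsilon$ and that the conditional probability of this failure, given the first collection, is less than $\nu$. By Markov's inequality,
$$\mathbb P(\mathcal E)\ge\nu-M^{-4}/\nu\ge\nu/2.$$

For each outcome in $\mathcal E$, some outcome of the copy avoids the failure and also has an approximant $\tilde F$ with error below $\epsilon$. Then $F-\tilde F$ is separated and has norm at most $2\epsilon$. Hence, on $\mathcal E$, the coefficients of $F$ satisfy (14) and Lemma 6 with $2\epsilon$ in place of $\|F\|_\infty$.

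Put $q=4(C_1+3)$ and define
$$
g(\theta)=\frac{m\,1\{t\le\tau_q\}}{\mathbb P(\mathcal E)}\;\mathbb E\big[c_{\mathbf j}1_{\mathcal E}\,\big|\,\theta_{\mathbf j}=\theta\big].
$$
On $\mathcal E$, (2) and (14) give $|c_j|\le4M^{C_1+q/2}\epsilon$ whenever $t_j\le\tau_q$. This proves the bound on $\sup|g|$.

The affine part of $F$ is bounded on $\mathcal E$ by (14). Let $\ell$ be its conditional mean given $\mathcal E$. Then
$$
\mathbb E[F(x)\mid\mathcal E]-\ell(x)-T_{P'}g(x)=\mathbb E\Big[\sum_{j:\,t_j>\tau_q}c_j\phi_j(x)\,\Big|\,\mathcal E\Big].
$$
Each summand has size at most $2M^{C_1}\epsilon$ and vanishes unless $\alpha_j^\top x>\tau_q$. By (16), the right side has size at most $(4/\nu)M^{C_1+1-q/4}\epsilon\le\epsilon$. Since $|\mathbb E[F(x)\mid\mathcal E]-f(x)|\le\epsilon$, the first claim follows.

Finally, fix a unit vector $x$. Jensen's inequality gives
$$
\int g^21\{\alpha^\top x>t\}\,dP'\le\frac{4m}{\nu^2}\,\mathbb E\Big[1_{\mathcal E}\sum_{j:\ t_j\le\tau_q,\ t_j<\alpha_j^\top x}c_j^2\Big].
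$$
By Lemma 6, the terms with $\alpha_j^\top x\le\tau_{8q}$ sum to at most $\Lambda^C\epsilon^2$. By (16), the remaining terms have total mean at most $16M^{2C_1+q}M^{1-2q}\epsilon^2\le\epsilon^2$. This bounds $\|g\|_{P'}$. ∎

### E. Importance Sampling

The upper bound uses the estimator of [1], applied to a truncated integrand.

**Lemma 8.** *Let $m\ge1$, $P\in\mathcal P_\kappa$, $L=\log(2\kappa m)$ and $\|g\|_P\le1$. With probability at least $1-2(3m)^{-n}$,*
$$e_m(T_Pg)\le CL^{3/2}m^{-1/2}.$$
*The same bound holds for $\mathbb E\,e_m(T_Pg)$.*

*Proof.* Put $s=\sqrt{2L/n}$, $\lambda=\sqrt{m/n}$ and $\bar g=g1\{|g|\le\lambda\}$. Fix $x\in\mathbb B$. By (1),
$$
P(\alpha^\top x>s+y)\le m^{-1}e^{-ny^2/2}\qquad(y\ge0). \tag{17}
$$
Split the integral according to whether $\phi_\theta(x)\le s$, and use the Cauchy–Schwarz inequality on the second part. This gives
$$
|T_P(g-\bar g)(x)|\le s/\lambda+m^{-1/2}\le C\sqrt{L/m}.
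$$

Let $\zeta=\bar g(\theta)\phi_\theta(x)$. If $\phi_\theta(x)>2s$, then $\phi_\theta(x)\le2\sigma(\alpha^\top x-s)$. By (17), $\mathbb E\,\sigma(\alpha^\top x-s)^k\le k!\,s^k/m$ for $k\ge2$. Therefore
$$
\mathbb E|\zeta|^k\le(2s)^k\lambda^{k-2}+k!\,(2s\lambda)^k/m\le k!\,(2s)^k\lambda^{k-2}.
$$
Bernstein's inequality [20, Theorem 2.10] shows that, except with probability $2e^{-u}$,
$$
\Big|\frac1m\sum_j\bar g(\theta_j)\phi_j(x)-T_P\bar g(x)\Big|\le4s\sqrt{u/m}+2s\lambda u/m.
$$
For $u=2n\log(3m)$, the right side is at most $CL^{3/2}m^{-1/2}$.

Take a union bound over a $1/m$-net of $\mathbb B$ with at most $(3m)^n$ points. The left side is $2\lambda$-Lipschitz in $x$, so the bound extends to $\mathbb B$. The left side never exceeds $2\lambda$, which gives the bound on the mean. ∎

### F. Proofs of Theorems 1 and 2 and the Corollaries

*Proof of Theorem 1.* Since $e_m(f)\le\|f-\ell-T_Pg\|_\infty+e_m(T_Pg)$, Lemma 8 along a minimizing sequence gives (a) and the upper bound in (5).

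For (b), let $\epsilon=\frac14\mathcal K_P(f,\nu\Lambda^{-C}m^{-1/2})$, with $C$ from Lemma 7, and assume $\epsilon>0$. If $\mathbb P(e_m(f)<\epsilon)\ge\nu$, that lemma gives $4\epsilon\le3\epsilon$, which is impossible.

The lower bound in (5) follows by taking $\nu=1/2$, because $\mathcal K_P(f,s\lambda)\ge s\,\mathcal K_P(f,\lambda)$ for $0\le s\le1$. ∎

*Proof of Theorem 2.* Part (b) follows from Lemma 7 in the same way.

For (a), fix $P\in\mathcal P_\kappa$. Accept each pool direction with probability equal to its density under $P$ divided by $\kappa$. Give each accepted direction a bias drawn from the conditional law under $P$. Given their number, the accepted pairs are independent with law $P$. Their number is binomial with mean $m/2$, so it is at least $m/4$ except with probability $e^{-m/16}$. Apply Lemma 8 to the first $\lceil m/4\rceil$ of them, and pass to the infimum over $P$, $\ell$ and $g$. ∎

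*Proof of Corollary 1.* (a) Let $v^2=\sup_{x\in\mathbb B}\int\phi_\theta(x)^2\,dP$. The Cauchy–Schwarz inequality gives $\|T_Pg\|_\infty\le v\|g\|_P$. Hence
$$\mathcal K_P(f,\lambda)\ge\min\{1,\lambda/v\}\,e_0(f).$$
For $P=U_a$ we have $v^2\le\mathbb E\sigma(u_1)^3/(3a)\le1/(an^{3/2})$. For any $P\in\mathcal P_\kappa$, (1) gives $v^2\le3L/n$. Now apply Theorems 1 and 2.

(b) Consider a monomial $x^\beta$ of degree $k$, with $2\le k\le n$. Write a standard Gaussian vector as $W=r\alpha$ with $r=\|W\|$, and let $H_\beta$ be the monic Hermite polynomial with multi-index $\beta$. Gaussian integration by parts gives $\mathbb E[H_\beta(W)(W^\top x)^k]=k!\,x^\beta$.

Put $w(\alpha)=\mathbb E_r[r^kH_\beta(r\alpha)]/k!$. Then $w(-\alpha)=(-1)^kw(\alpha)$, and
$$
\mathbb Ew^2\le\frac{\mathbb Er^{2k}\;\mathbb EH_\beta(W)^2}{k!^2}\le\frac{(n+2k)^k}{k!}\le\Big(\frac{3en}k\Big)^k.
$$
For $x\in\mathbb B$, we obtain
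$$
x^\beta=2\,\mathbb E\big[w(\alpha)\sigma(\alpha^\top x)^k\big]=2k(k-1)\,\mathbb E\int_0^1w(\alpha)\,t^{k-2}\sigma(\alpha^\top x-t)\,dt.
$$

Let $t_0=\min\{1,\sqrt{8L/n}\}$ and $g=2k(k-1)\,a\,w(\alpha)\,t^{k-2}1\{t\le t_0\}$. The omitted part of the integral vanishes unless $\alpha^\top x>t_0$. By Hölder's inequality and (1),
$$
\|x^\beta-T_Pg\|_\infty\le2(\mathbb Ew^2)^{1/2}(4k/n)^{k/2}e^{-L}\le C^k/m.
$$
Since $t_0\ge n^{-1/2}$, we also have
$$
\|g\|_P\le\|g\|_{L_2(P)}\le2k^2\sqrt{an^{3/2}}\,(24eL/k)^{k/2}.
$$
So (5) gives
$$
\mathbb E\,e_m(x^\beta)\le L^{3/2}(C+CL/k)^{k/2}\sqrt{an^{3/2}/m}. \tag{18}
$$

By rotation invariance, we may assume that $f$ depends only on $x_1,\dots,x_d$. By equivalence of norms in finite dimensions, the absolute values of its coefficients of degree at least two sum to at most $C_{k,d}\,e_0(f)$. Since $\mathbb Ee_m$ is a seminorm, (18) proves the claim. ∎

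*Proof of Corollary 2.* (a) Suppose the error is below $\epsilon$ with probability at least $1/m$. Take $P'$, $\ell$ and $g$ from Lemma 7, with $\sup|g|\le M^{C_2}\epsilon$. Then $T_{P'}g$ is defined on all of $\mathbb R^n$, and $|T_{P'}g(x)|\le M^{C_2}\epsilon\|x\|$.

Let $Y$ be a centered Gaussian vector on $u^\perp$ with variance $1/(16n)$ in each direction. Then $\mathbb P(\|Y\|>1/2)\le e^{-n/2}$. Put $\Phi(s)=\mathbb E\,T_{P'}g(su+Y)$. Averaging the approximation over $Y$ conditioned on $\|Y\|\le1/2$ gives
$$
|\varphi(s)-\ell(su)-\Phi(s)|\le2\epsilon+2e^{-n/4}M^{C_2}\epsilon\qquad(|s|\le\tfrac12).
$$

Choose $C_3=2C_2+6$. By (1), the parameters with $|\alpha^\top u|>\sqrt{C_3L/n}$ contribute at most $\epsilon/4$ to $\Phi$. For all other parameters, $\alpha^\top Y$ has standard deviation at least $1/(5\sqrt n)$, provided $c$ is small.

The $j$th derivative of the standard Gaussian density has $L_1$ norm at most $\sqrt{j!}$. So for these parameters, the $k$th derivative of $s\mapsto\mathbb E\phi_\theta(su+Y)$ has size at most $(25C_3L)^{k/2}\sqrt{k!}$. Their contribution to $\Phi$ is therefore within $(25eC_3L/k)^{k/2}M^{C_2}\epsilon$ of a polynomial of degree less than $k$.

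For $k=\lceil CL\rceil$ and $L\le cn$, these bounds give $D_k(\varphi;\frac12)\le3\epsilon$. This proves (a).

(b) The best approximant of degree $k=\lfloor cL\rfloor$ is bounded by $2$ on $[-1,1]$. So the absolute values of its coefficients sum to at most $2C^k$. For small $c$, both $C^k$ and the factors $(C+CL/j)^{j/2}$, $2\le j\le k$, are at most $(2m)^{1/100}$. Apply (18), using $\sqrt{n^{3/2}/m}\le m^{-1/8}$.

(c) By Jackson's theorem [21], $D_k(\cos(\lambda\,\cdot+b);1)\le C_s((1+\lambda)/(1+k))^s$. Apply (b) and integrate against $\mu$ to obtain the upper bound.

For the lower bound, take $k=\lceil CL\rceil$ and $\lambda=2\pi(k+1)$. By equioscillation, $D_k(\cos(\lambda\,\cdot);\frac12)=1$. Apply (a) to $(1+\lambda)^{-s}\cos(\lambda x_1)\in\mathcal B^s$. ∎

## IV. Application

### A. Setup and Existing Results

Consider the plant and reference model
$$
\dot x_t=Ax_t+B\big(u_t+f(x_t)\big),\qquad\dot x^r_t=A_rx^r_t+B_rr_t .
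$$
The matrix $A$ and the locally Lipschitz function $f:\mathbb R^n\to\mathbb R^{n_u}$ are unknown, while $B$, $A_r$ and $B_r$ are known. The reference model is controllable, $A_r$ is Hurwitz, and $r_t$ is bounded. Assume that $A+BK_x=A_r$ and $BK_r=B_r$ for some gains $K_x,K_r$. Let $P_r$ and $Q_r$ be positive definite with $A_r^\top P_r+P_rA_r=-Q_r$.

Chapter 12 of [2], as summarized in [1, Theorem 2], gives the following guarantee for a feature vector $\Psi$. Suppose that for some unknown matrix $\Theta$:

1. $\|f(x)-\Theta\Psi(x)\|\le\epsilon_{\max}(x)$ on $\mathbb R^n$, for a known function $\epsilon_{\max}$;
2. $R\ge4\|P_r\|\|Q_r^{-1}\|\epsilon_0+\sup_t\|x_t^r\|$;
3. $\|f(x)-\Theta\Psi(x)\|\le\epsilon_0$ on $R\mathbb B$.

Then there is an adaptive law under which, from any initial state, the tracking error is eventually at most $4\|P_r\|\|Q_r^{-1}\|\epsilon_0$.

### B. Necessary and Sufficient Network Size

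Let $\Psi(x)$ have entries $1$, $x$ and $\sigma(\alpha_j^\top x-Rt_j)$, where the $m\ge n$ pairs $(\alpha_j,t_j)$ are drawn independently from $P\in\mathcal P_\kappa$. Put $M=2\kappa m$ and
$$\mathcal K(\lambda)=\max_i\mathcal K_P\big(f_i(R\,\cdot),\lambda\big).$$

**Corollary 3.** *Assume condition 2, and suppose that $\|f\|\le\bar f$ for a known continuous function $\bar f$.*

*(a) If $\mathcal K(CL^{3/2}m^{-1/2})\le\epsilon_0/\sqrt{n_u}$, then with probability at least $1-n_um^{-n}$, conditions 1 and 3 hold, and so does the tracking guarantee.*

*(b) If $\nu\in[1/m,1]$ and $\mathcal K(\nu\Lambda^{-C}m^{-1/2})>4\epsilon_0$, then with probability at least $1-\nu$, no matrix $\Theta$ satisfies condition 3.*

*Proof.* Both statements about condition 3 follow by applying Theorem 1 to the entries of $f(R\,\cdot)$.

For condition 1, discard any neurons with $t_j=1$. Almost surely, the remaining hyperplanes are distinct and meet the interior of $R\mathbb B$. So the entries of $\Psi$ are linearly independent on $R\mathbb B$. The matrices with $\sup_{R\mathbb B}\|\Theta\Psi\|\le\sup_{R\mathbb B}\bar f+\epsilon_0$ therefore form a known compact set, which contains every matrix satisfying condition 3. If $\bar\Theta$ is the largest norm in this set, take $\epsilon_{\max}=\bar f+\bar\Theta\|\Psi\|$. ∎

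As an example, take a scalar input, $P=U_1$ and $n^2\le m\le e^{cn}$. Bernstein's estimates $D_k(|s|;1)\asymp k^{-1}$ and $D_k(s|s|;1)\asymp k^{-2}$ [21], with Corollaries 1 and 2, give the following orders for the mean of the smallest admissible $\epsilon_0$.

| Nonlinearity | Smallest $\epsilon_0$ |
|---|---|
| Cubic spring, $x_1^3$ | $R^3n^{3/4}m^{-1/2}$, up to powers of $\log m$ |
| Quadratic drag, $x_1\lvert x_1\rvert$ | $R^2/(\log m)^2$, up to constants |
| One-sided spring, $\sigma(x_1)$ | $R/\log m$, up to constants |

The lower bounds concern condition 3. They do not exclude good tracking by a controller that does not rely on uniform approximation.

## V. Conclusion and Future Directions

We characterized the best uniform error of a random shallow ReLU network for every continuous target, up to logarithmic factors, at all widths between $n$ and $e^n$. In this range an approximate integral representation is necessary as well as sufficient, and importance sampling is nearly optimal. The same description covers trained biases and selection from a random pool.

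The power of the logarithm in the lower bound is large, so the results describe scaling and do not give practical numerical thresholds. Finding the best power is open. It would also be useful to have a characterization for each target in fixed dimension without the factor $M^{C/n}$, and analogues for gradient approximation, smooth activations and deep networks.
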